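\documentclass{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheoremstyle{named}{}{}{}{}{\bfseries}{.}{.5em}{\thmnote{#3}}
\theoremstyle{named}
\newtheorem*{nremark}{Remark}

\newcommand{\va}{\mathbf{a}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\vq}{\mathbf{q}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\abs}[1]{\left| #1 \right|}
\newcommand{\lrp}[1]{\left(#1\right)}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Confidence-Rated Transduction without the Minimax Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the game in which an ensemble of binary classifiers, known to be accurate on average,
is used to label a given test set.
Balsubramani and Freund found the value of this game and optimal strategies for both players.
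We prove their result with a single chain of three inequalities,
using no duality theorem and solving no auxiliary optimization problem.
The same argument gives a closed-form solution when the predictor may abstain.
\end{abstract}

\section{Introduction}

When the classifiers in an ensemble vote on an example, the margin of the vote is a natural measure of confidence.
If the test examples are all visible in advance, and the average error of the ensemble is bounded,
then the margins yield worst-case guarantees.
Amini, Laviolette and Usunier \cite{ALU08} used them to bound the error of the majority vote.
Balsubramani and Freund \cite{BF15a} found the best possible rule, by solving a zero-sum game between the predictor and nature.
Their main theorem says that the predictor should rescale the vote and clip it to $[-1,1]$,
while nature should agree with the vote on the largest margins and label the other examples at random.

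The proofs we know, both the original and those of later generalizations \cite{BF15b, BF16},
pass to a dual problem through the minimax theorem and then optimize.
This can be avoided by comparing each labeling with nature's proposed strategy.
Where the vote is clipped, that strategy already agrees with it fully,
so nature can only reduce the agreement, and the clipped vote loses less from this than the unclipped one.
Everywhere else the two votes coincide.
But the unclipped vote cannot lose anything overall, because the proposed strategy already uses up the permitted error.
So the clipped vote cannot lose anything either.

This paper uses that comparison for two purposes:
\begin{itemize}[leftmargin=*]
\item
Proving the main theorem of \cite{BF15a} in full.
Both optimal strategies, the value, and the minimax equality come from one displayed line.
\item
Solving the game with abstention from the same paper, for which it gave bounds on the value and a near-optimal rule.
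\end{itemize}

\section{Preliminaries}
\label{sec:setup}

We keep the setting and notation of \cite{BF15a}. Write $[n] = \{1, \dots, n\}$, and take $\sgn(0) = 1$.
\begin{enumerate}[leftmargin=2.4em]
\item {\bf Votes:}
Classifiers $h_1, \dots, h_H$ with values in $\{-1,1\}$ are weighted by a distribution $\vq$.
Their vote on test example $x_i$, $i \in [n]$, is $a_i = \sum_j q_j h_j(x_i) \in [-1,1]$, and its margin is $\abs{a_i}$.

\item {\bf Predictor:}
Knowing $\va$, the predictor picks $\vg \in G := [-1,1]^n$.
Each $g_i$ is the mean of a randomized $\pm 1$ prediction.

\item {\bf Nature:}
The labels are encoded in the same way, and their correlation with the votes is at least a known $\lambda > 0$.
So nature picks from
\[
Z := \left\{ \vz \in [-1,1]^n : \vz^\top \va \geq n \lambda \right\} .
\]

\item {\bf Feasibility:}
The game is defined only when $Z$ is nonempty, that is, when $n \lambda \leq \sum_{i=1}^n \abs{a_i}$.
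We assume this and nothing else. In particular, margins may be tied or zero.
\end{enumerate}

\section{The Prediction Game}
\label{sec:game}

The predictor is paid its correlation with the labels, so it faces the problem
\begin{align}
\label{eq:game}
\max_{\vg \in G} \; \min_{\vz \in Z} \; \frac{1}{n} \vz^\top \vg .
\end{align}

\subsection{Solution}

\begin{nremark}[Ordering]
Throughout, the examples are indexed by decreasing margin, $\abs{a_1} \geq \dots \geq \abs{a_n}$, with ties broken arbitrarily.
\hfill$\square$
\end{nremark}

The following statement comprises Theorem 2 of \cite{BF15a} (the strategies),
Lemma 1 there (the value), and Proposition 9 there (the minimax equality).
Proofs are in Appendix \ref{sec:proofs}.

\begin{thm}[Balsubramani and Freund]
\label{thm:main}
Let $v = \min \{ i \in [n] : \sum_{j \leq i} \abs{a_j} \geq n \lambda \}$ and $r = n \lambda - \sum_{j < v} \abs{a_j}$. Define
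\[
g_i^* = \begin{cases} \sgn(a_i) & i \leq v \\ a_i / \abs{a_v} & i > v \end{cases}
\qquad\quad
z_i^* = \begin{cases} \sgn(a_i) & i < v \\ r / a_v & i = v \\ 0 & i > v \end{cases}
\qquad\quad
V = \frac{1}{n} \lrp{ v - 1 + \frac{r}{\abs{a_v}} } .
\]
Then $\vg^* \in G$, $\vz^* \in Z$, and
\begin{align}
\label{eq:saddle}
\frac{1}{n} \vz^{*\top} \vg \;\leq\; V \;\leq\; \frac{1}{n} \vz^\top \vg^*
\qquad \mbox{for all } \vg \in G, \; \vz \in Z .
\end{align}
That is, $\vg^*$ and $\vz^*$ are minimax optimal, and the game \eqref{eq:game} has value $V$ whichever player moves first.%
\footnote{Optimal strategies need not be unique. For $\va = (1,1)$ and $\lambda = \frac{1}{2}$,
both $(1,0)$ and $(\frac{1}{2}, \frac{1}{2})$ are optimal for nature.}
\end{thm}

Once the two strategies are seen to be legal, the whole proof is
\[
\vz^\top \vg^* - \vz^{*\top} \vg
\;\geq\; (\vz - \vz^*)^\top \vg^*
\;\geq\; (\vz - \vz^*)^\top \frac{\va}{\abs{a_v}}
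\;\geq\; 0 .
\]
Each step uses one rule of the game: first $\abs{g_i} \leq 1$, then $\abs{z_i} \leq 1$, and finally $\vz^\top \va \geq n \lambda$.

\subsection{Discussion}

The proof in \cite{BF15a} has three stages.
It exchanges the players by the minimax theorem.
It solves the resulting $\ell_1$ minimization with a greedy procedure, justified by an inductive argument or the KKT conditions.
It then solves a second minimization, nature's reply to $\vg^*$, and checks that the two answers agree.
Our proof omits the first two stages.
Its last two inequalities are closest to the third stage, which uses the same multiplier $1/\abs{a_v}$ and the same signs.
The difference is that we measure from $\vz^*$.
The bound to be proved is then zero, so there is no minimum to evaluate and no pair of formulas to match.

Theorem \ref{thm:main} can also be extracted from the later result of \cite{BF15b}, which allows a separate constraint for each classifier.
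That proof uses Lagrange duality to reduce the game to minimizing a convex ``slack function'', and complementary slackness to describe $\vz^*$.
To reach the closed form above, one must still minimize the slack function and determine $\vz^*$ at the threshold.
We simplify only the single-constraint theorem, and make no such claim for the more general one.

The device of subtracting a candidate optimum and checking signs term by term is classical.
It is the standard proof of the Neyman--Pearson lemma \cite{NP33},
and nature's problem here is an instance of the continuous knapsack problem \cite{D57}.
Our contribution is to observe that this device settles both sides of the game at once.

\begin{nremark}[Benefit of Voting]
Since $nV = \sum_i \abs{z_i^*}$ and $n \lambda = \sum_i \abs{z_i^*} \abs{a_i}$, subtraction gives
\[
V - \lambda \;=\; \frac{1}{n} \sum_{i=1}^n \abs{z_i^*} \lrp{1 - \abs{a_i}} \;\geq\; \frac{1}{n} \sum_{i < v} \lrp{1 - \abs{a_i}} .
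\]
This is the estimate through which the game enters the PAC-Bayes analysis in Section 4 of \cite{BF15a}.
That analysis supplies $\lambda$ from labeled data, and we do not revisit it.
\end{nremark}

\section{Extension to Abstention}
\label{sec:abstain}

Now let the predictor abstain on example $i$ with a probability $p_i \in [0,1]$ of its choosing, at a fixed cost $\alpha > 0$.
The predictor minimizes, and nature maximizes, the loss
\begin{align}
\label{eq:loss}
L(\vp, \vg, \vz) = \frac{1}{n} \sum_{i=1}^n \left[ p_i \alpha + (1 - p_i) \frac{1 - g_i z_i}{2} \right] .
\end{align}
If $\alpha \geq \frac{1}{2}$, abstaining is no better than predicting $0$, and Theorem \ref{thm:main} applies.
So suppose $\alpha < \frac{1}{2}$, and put $\beta = 1 - 2 \alpha$.

\subsection{Solution of the Abstain Game}

\begin{thm}
\label{thm:abstain}
The game with loss \eqref{eq:loss} has a value $V_{abst}$, given as follows.
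\begin{enumerate}
\item
If $\beta \sum_i \abs{a_i} \geq n \lambda$, then $V_{abst} = \alpha$, and always abstaining is optimal.
\item
Otherwise, let $w$ be the least $i \in [n]$ with $\sum_{j \leq i} \abs{a_j} + \beta \sum_{j > i} \abs{a_j} \geq n \lambda$.
There is a unique $\theta \in (\beta, 1]$ with
\begin{align}
\label{eq:theta}
\sum_{j < w} \abs{a_j} + \theta \abs{a_w} + \beta \sum_{j > w} \abs{a_j} = n \lambda .
\end{align}
The value is $V_{abst} = \alpha \lrp{1 - \frac{w}{n}} + \frac{1 - \theta}{2n}$, and optimal strategies are
\[
\hat{g}_i = \sgn(a_i) , \qquad
\hat{p}_i = 1 - \min \lrp{ 1, \frac{\abs{a_i}}{\abs{a_w}} } , \qquad
\hat{z}_i = \sgn(a_i) \cdot \begin{cases} 1 & i < w \\ \theta & i = w \\ \beta & i > w . \end{cases}
\]
\end{enumerate}
\end{thm}

\subsection{Discussion}

Because $0 \leq \frac{1 - \theta}{2} < \alpha$, the second case implies the bounds
$\alpha (1 - \frac{w}{n}) \leq V_{abst} \leq \alpha (1 - \frac{w-1}{n})$ of \cite[Theorem 5]{BF15a}.
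The index $w$ and nature's strategy come from the proof of that theorem, which leaves the predictor's optimal strategy open.
Balsubramani \cite{B16} later found the form of $(\hat{\vp}, \hat{\vg})$ by duality, for any number of constraints,
with the scaling given by the minimizer of a slack function.
Theorem \ref{thm:abstain} is the single-constraint case of his result, with the scaling made explicit and a direct proof.

\section{Conclusion}

Both games of \cite{BF15a} are solved by comparing an arbitrary labeling with one that follows the vote on the clipped examples
and leaves no slack in the error constraint.
With a single constraint, sorting the margins produces such a labeling explicitly,
which is why no existence theorem for equilibria is needed.

\appendix

\section{Proofs}
\label{sec:proofs}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The choice of $v$, with $\lambda > 0$, gives $0 < r \leq \abs{a_v}$.
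So $a_v \neq 0$, $\abs{z_v^*} \leq 1$ and $\vz^{*\top} \va = n \lambda$, whence $\vz^* \in Z$.
The ordering gives $\vg^* \in G$.
For any $\vg \in G$ and $\vz \in Z$,
\begin{align}
\label{eq:chain}
\vz^\top \vg^* - \vz^{*\top} \vg
\;\stackrel{(a)}{\geq}\; (\vz - \vz^*)^\top \vg^*
\;\stackrel{(b)}{\geq}\; (\vz - \vz^*)^\top \frac{\va}{\abs{a_v}}
\;\stackrel{(c)}{\geq}\; 0 ,
\end{align}
for the following reasons.
\begin{enumerate}[label=(\alph*)]
\item
Wherever $z_i^* \neq 0$ we have $g_i^* = \sgn(z_i^*)$, so $\vz^{*\top} \vg \leq \sum_i \abs{z_i^*} = \vz^{*\top} \vg^*$.
\item
The terms with $i \geq v$ are equal on the two sides.
For $i < v$, the left term is $z_i \sgn(a_i) - 1 \leq 0$, and the right term is this number times $\abs{a_i} / \abs{a_v} \geq 1$.
\item
$\vz^\top \va \geq n \lambda = \vz^{*\top} \va$.
\end{enumerate}
Finally, $\vz^{*\top} \vg^* = \sum_i \abs{z_i^*} = nV$.
So the cases $\vz = \vz^*$ and $\vg = \vg^*$ of \eqref{eq:chain} are the two inequalities in \eqref{eq:saddle}.
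\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:abstain}]
Whatever the predictor plays, the $i^{th}$ bracket in \eqref{eq:loss} is at least
\begin{align}
\label{eq:pointwise}
\min \lrp{ \alpha , \frac{1 - \abs{z_i}}{2} } ,
\end{align}
and the two entries are equal when $\abs{z_i} = \beta$.
In the first case, $\vz = \beta \sgn(\va)$ lies in $Z$ and so forces a loss of at least $\alpha$,
while always abstaining costs exactly $\alpha$.

In the second case, the left side of \eqref{eq:theta} is at least $n \lambda$ at $\theta = 1$.
At $\theta = \beta$ it is below $n \lambda$, by minimality of $w$ (or by the case assumption, if $w = 1$).
Hence $a_w \neq 0$, and $\theta \in (\beta, 1]$ exists and is unique.
Equation \eqref{eq:theta} says that $\hat{\vz}^\top \va = n \lambda$, so $\hat{\vz} \in Z$.

Against $\hat{\vz}$, the strategy $(\hat{\vp}, \hat{\vg})$ attains \eqref{eq:pointwise} for every $i$.
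Indeed, for $i \leq w$ we have $\abs{\hat{z}_i} > \beta$ and the strategy predicts $\sgn(\hat{z}_i)$ without abstaining,
while for $i > w$ both of its options cost $\alpha$.
It is therefore a best reply, with loss $\frac{1}{n} \lrp{ \frac{1 - \theta}{2} + (n - w) \alpha } = V_{abst}$.

Against $(\hat{\vp}, \hat{\vg})$, the loss is a constant minus $\frac{1}{2n} \vz^\top \vy$, where $y_i = (1 - \hat{p}_i) \hat{g}_i$.
Here $y_i = \hat{z}_i = \sgn(a_i)$ for $i < w$, and $y_i = a_i / \abs{a_w}$ for $i \geq w$.
So steps (b) and (c) above apply with $(w, \hat{\vz}, \vy)$ in place of $(v, \vz^*, \vg^*)$,
and give $(\vz - \hat{\vz})^\top \vy \geq 0$ for all $\vz \in Z$.
Thus $\hat{\vz}$ is a best reply as well, and
$L(\hat{\vp}, \hat{\vg}, \vz) \leq V_{abst} \leq L(\vp, \vg, \hat{\vz})$ for all legal $\vp, \vg, \vz$.
\end{proof}

\end{document}
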